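# Frequency Domain Identifiability and Sloppiness of Small-Gain Networks from Congestion and Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local identifiability and sloppiness are characterized through the graph for a class of descriptor systems with a linear fractional transformation (LFT) structure. These are networks of scalar subsystems with unknown local feedback gains, driven by one input signal and measured at some nodes. A small-gain condition and a regularity condition on a frequency band are assumed. For almost all parameters and couplings, $N$ frequency points give local identifiability if and only if the unknown nodes can be routed to the sensors with at most $N$ routes through any node. Let $\tau_k$ be the least value of the maximum of congestion and mean length, over routings of $k$ unknown nodes with congestion at most $N$. For every choice of frequencies in the band, the $k$-th singular value of the sensitivity matrix is at most $Ce^{-\kappa\tau_k}$. Conversely, take a uniform frequency grid and a network of bounded degree whose parameters, couplings and overall coupling strength are independent with bounded densities. Then the geometric mean of the first $k$ singular values has expected logarithm at least $-C\tau_k$. The constants depend on neither the graph nor its size. Consequences include a graph criterion for practical identifiability and two-sided geometric decay of the spectrum for networks with few sensors.

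## I. Introduction

An identifiable parameter vector may still be impossible to estimate. In many large models, the eigenvalues of the Fisher information matrix spread roughly evenly over many decades, and most parameter combinations have almost no effect on the data [2], [3]. This phenomenon is called sloppiness. It has been debated how far it comes from the model structure and how far from the experiment [4].

Zhou [1] studies these issues for descriptor systems with an LFT structure, asking how many frequency samples determine the parameters and how hard the parameters are to estimate. The answers are a rank test, a recursive frequency search, and formulas for absolute and relative sloppiness metrics. They require an associated transfer function matrix (TFM) to have full normal row or column rank, and they are evaluated at a prescribed parameter value. Parameter dependent conditions for tangential data appear in [5]. These results do not tell which networks are sloppy, or how sloppiness grows with the size of a network.

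Graph conditions are known for the qualitative question. Generic ranks of TFMs are given by vertex-disjoint paths [6], [7]. This leads to identifiability conditions for networks with unknown edge dynamics [8], [9]. Jacobian tests for unknown node potentials are given in [10].

The general quantitative results are bounds in one direction. Polynomial approximation shows that analytic models have rapidly decreasing widths [11]. The Fisher information of real poles is superpolynomially ill-conditioned when there are few inputs and outputs [12], and some under-actuated systems have exponential sample complexity [13]. Exactly geometric spectra have been computed in special models [14]. For a fixed matrix depending on a small parameter, the limiting exponents of the singular values come from its Smith form [15], but the constants there depend on the matrix. We are not aware of upper and lower bounds on the spectrum that hold for arbitrary topologies with size-independent constants.

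This paper proves such bounds for single-input small-gain networks with unknown node parameters. One routing problem answers both questions of [1] for this class. Its congestion is exactly the number of frequency points needed for generic local identifiability (Theorem 1). Congestion and path length together give the logarithms of the singular values (Theorem 2). The latter statement holds for random parameters and couplings, up to constant factors and an arbitrarily small relative shift of the index. An example shows that some shift is unavoidable. Theorem 3 gives a coarser version for unknown couplings and several inputs.

The interpolation step in the upper bound follows the idea of [11]. The lower bound uses inequalities of Mahler's type [16]. It also isolates one term of a Laplace expansion by a degeneration, a device familiar from secant varieties [17]. The main new step is the degeneration itself. Each unknown node is brought into resonance with one frequency, in order of decreasing distance from the input, at a cost independent of the size of the network.

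The following notation is used. $X_{U,S}$ is the submatrix of $X$ with rows $U$ and columns $S$, $\|X\|$ is its spectral norm, and $\mathbf{col}$ stacks matrices vertically. Singular values are listed in decreasing order and padded with zeros. $\mathbb E$ denotes expectation. Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on the numbers $\rho,R,M$ of Section II. Their values may change from line to line.

## II. Problem Formulation and Preliminaries

Consider a directed graph without self-loops on a set $V$ of $n$ nodes. Let $I$, $O$ and $Q$ be the sets of excited, measured and unknown nodes, with $|O|=p$ and $|Q|=q$. These sets may overlap. Every node of $Q$ is assumed to lie on a walk from $I$ to $O$, since any other node has no effect on the data.

Node $v$ is a known real single-input single-output descriptor system with transfer function $G_v(\lambda)$. Its output satisfies

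$$
x_v=G_v(\lambda)\Big(\theta_vx_v+\sum_{u\to v}W_{vu}x_u+b_v\,u_{\rm ext}\Big),
$$

where $b$ is the indicator vector of $I$. For $v\in Q$, the unknown gain $\theta_v$ lies in an open interval containing $0$. For other nodes, $\theta_v=0$.

The real couplings $W_{vu}$ are known until Section V. There is either one coupling variable for each edge, or the graph is symmetric and $W=W^T$. All results cover both cases.

Put $\lambda=j\bar\omega\omega$ in continuous time and $\lambda=e^{j\bar\omega\omega}$ in discrete time, so that the frequency band is $\omega\in[-1,1]$. Define

$$
\varphi_v(\omega)=\frac1{G_v(\lambda)},\qquad g_v(\omega)=\frac1{\varphi_v(\omega)-\theta_v},\qquad g=\mathbf{diag}\{g_v\},
$$

$$
T=(g^{-1}-W)^{-1},\qquad x=Tb .
$$

The frequency response is $H=x_O$, and its Jacobian with respect to $\theta=(\theta_v)_{v\in Q}$ is

$$
J(\omega)=T_{O,Q}(\omega)\,\mathbf{diag}\{x_v(\omega)|_{v\in Q}\}. \tag{1}
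$$

This is an LFT in the sense of [1]. With $T_0=T|_{\theta=0}$, one has $P(\theta)=\mathbf{diag}\{\theta_v|_{v\in Q}\}$, $G_{yv}=(T_0)_{O,Q}$, $G_{zv}=(T_0)_{Q,Q}$ and $G_{zu}=(T_0b)_Q$. Neither normal rank hypothesis of [1] holds when $q>p$.

Two assumptions are made throughout, with fixed numbers $R>1$, $M\ge1$ and $0<\rho<1$.

**A1)** Each $\varphi_v$ is analytic in the open ellipse $\mathcal E_R$ with foci $\pm1$ and semi-axis sum $R$. On this ellipse, $|\varphi_v|\le M$ and $|\varphi_v-\theta_v|\ge1$ for all allowed $\theta_v$, and these satisfy $|\theta_v|\le M$. For $v\in Q$ and $\omega,\omega'\in[-1,1]$,

$$|\varphi_v(\omega)-\varphi_v(\omega')|\ge|\omega-\omega'|/M .$$

**A2)** All absolute row and column sums of $W$ are at most $\rho$.

Thus $1/(2M)\le|g_v|\le1$, and A2) is a small-gain condition. For example, $G_v=1/(\lambda+3)$ satisfies A1) with $|\theta_v|<1$, $\bar\omega=1$, $R=2$ and $M=5$. So does $G_v=1/(\lambda^2+\lambda+4)$, with other values of $R$ and $M$.

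A *design* is a set $\Omega=-\Omega$ of $N$ points in $[-1,1]$. A positive frequency therefore counts as two points. The *uniform grid* is $\{-1+(2i-1)/N:1\le i\le N\}$. Let $\sigma_1\ge\dots\ge\sigma_q$ be the singular values of the sensitivity matrix

$$
J_\Omega=N^{-1/2}\,\mathbf{col}\{J(\omega)|_{\omega\in\Omega}\}.
$$

The matrix $J_\Omega^HJ_\Omega$ is real and is proportional to the Fisher information matrix under white Gaussian output noise. As in [1, Theorem 6], the sloppiness metrics are evaluated from the semi-axes of the local uncertainty ellipsoid:

$$
\mathbf{Sm}^{[a]}=\frac1{\sqrt N\,\sigma_q},\qquad \mathbf{Sm}^{[r,k]}=\frac{\sigma_{q-k}}{\sigma_{q-k+1}} .
$$

**Definition 1.** Let $d(v)$ be the least number of edges in a path from $I$ to $v$.

- A *route* of $v\in Q$ is a path from $v$ to a node of $O$, possibly without edges. Its *length* is $d(v)$ plus its number of edges.
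- A *routing* is a family of routes of distinct nodes. Its *congestion* is the largest number of routes containing one node, end points included.
- $L_k(c)$ is the least total length of a routing of $k$ nodes with congestion at most $c$. It is infinite if no such routing exists, and $L_0(c)=0$.
- The $k$-th *routing index* is

$$
\tau_k(N)=\min_{c\in\{1,\dots,N\}}\ \max\Big\{c,\ \frac{L_k(c)}k\Big\}.
$$

Each $L_k(c)$ is the value of a minimum cost flow problem, so the indices are computable in polynomial time. They resemble the congestion and dilation bound of packet routing [18].

A *linking* from $S$ to $U$, where $|S|=|U|$, is a family of $|S|$ vertex-disjoint paths from $S$ to $U$. For a path or linking $\pi$, let $w^\pi$ be the product of its couplings and $g^\pi$ the product of $g_v$ over its nodes. Put $r=\rho^{-1/2}$ and $C_0=(1-\sqrt\rho)^{-2}$.

The next three lemmas collect standard tools. Proofs are in the appendix.

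**Lemma 1.** Replace $W$ by $sW$.

1. $J(\omega)$ is analytic for $\omega\in\mathcal E_R$ and $|s|<1/\rho$, and $\|J(\omega)\|\le C_0$ for $|s|\le r$.
2. If there is no linking from $S$ to $U$, then $\det T_{U,S}\equiv0$. Otherwise
$$\det T_{U,S}=s^{\ell}\sum_\pi\pm w^\pi g^\pi+O(s^{\ell+1}),$$
where $\pi$ runs over the linkings with the least number $\ell$ of edges.
3. $x_v=s^{d(v)}\sum_Pw^Pg^P+O(s^{d(v)+1})$, where $P$ runs over the shortest paths from $I$ to $v$.

In each sum, different terms have different monomials in the couplings.

**Lemma 2.** A routing of congestion at most $c$ can be replaced by a union of $c$ linkings into $O$, with the same origins and no greater total length. Some of the linkings may be empty.

**Lemma 3.**

1. Let $\xi\in[-M,M]$ be random with density at most $M$. Let $F$ be a complex polynomial of degree $\nu$ with leading coefficient $a$. Then, for every complex $z$ with $|z|\le M$,
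$$\mathbb E\log|F(\xi)|\ge\max\{\log|a|,\ \log|F(z)|\}-C\nu .$$
2. Let $f$ be analytic near the disc $|s|\le r$ and bounded by $1$ on it, with first nonzero Taylor coefficient $a$. If $s\in(0,1]$ is random with density at most $B$, then
$$\mathbb E\log\frac1{|f(s)|}\le C\log(2B)\,\log\frac1{|a|}.$$

The rank of $J_\Omega$ may drop at special parameter values, so lower bounds can only concern typical ones. The following assumption is used only where it is mentioned.

**A3)** The parameters $\theta_v$, $v\in Q$, and the coupling variables of $W$ are independent, with densities at most $M$. They satisfy A1) and A2) almost surely. The coupling matrix of the network is $sW$, where the overall strength $s\in(0,1]$ is independent of them and has density at most $B$.

The distributions need not be identical or centered, and $s$ may be confined to an interval such as $[0.99,1]$. Assumptions A2) and A3) together bound all in- and out-degrees by $2M$.

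## III. Parameter Identifiability and the Number of Frequency Samples

All the theorems rest on the following lemma.

**Lemma 4.** Let $\omega_1<\dots<\omega_c$ lie in $[-1,1]$, replace $W$ by $sW$, and put $L=L_K(c)$.

1. Every $K\times K$ minor of $\mathbf{col}\{J(\omega_i)|_{i=1}^c\}$ vanishes at $s=0$ to order at least $L$. It is identically zero if $L=\infty$.
2. If $L<\infty$, there is such a minor whose coefficient $a(\theta,W)$ of $s^L$ is not identically zero. Its row and column indices can be chosen independently of the points $\omega_i$.
3. If also A3) holds and $\omega_{i+1}-\omega_i\ge1/c$ for all $i$, then
$$\mathbb E\log|a(\theta,W)|\ge-C(L+Kc).$$

For one frequency, the second statement follows from the classical linking theorem. For several frequencies it does not, because all blocks share the same parameters and their contributions might cancel.

For $X\subseteq V$, let $Q_X$ be the set of nodes of $Q$ all of whose routes meet $X$.

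**Theorem 1.** Under A1) and A2), the following hold for every design of $N$ points and almost all $(\theta,W)$.

1. $\displaystyle \operatorname{rank}J_\Omega=\min_{X\subseteq V}\big(N|X|+|Q\setminus Q_X|\big)$.
2. The vector $\theta$ is locally identifiable from the samples on $\Omega$ if and only if
$$N\ge\max_{X\ne\emptyset}\frac{|Q_X|}{|X|}.$$
Equivalently, all nodes of $Q$ can be routed with congestion at most $N$.
3. If $W$ is replaced by $sW$ and $s\downarrow0$, then for each $k\le\operatorname{rank}J_\Omega$, the singular value $\sigma_k$ has the exact order $s^{L_k(N)-L_{k-1}(N)}$.

No frequency search is therefore needed for generic local identifiability in this class, since only the number of points matters. In the identifiable case, the absolute sloppiness at weak coupling grows with the exponent $L_q(N)-L_{q-1}(N)$, the marginal cost of routing the last node.

Theorem 1 remains valid for a single multisine experiment in which each excited node has its own nonzero complex amplitude at each frequency.

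## IV. Existence and Size of Sloppy Parameter Combinations

Theorem 1 concerns a fixed network. The main result does not require the coupling to tend to zero, and it is uniform over all networks.

**Theorem 2.** Assume A1) and A2).

1. For every allowed $(\theta,W)$, every design of $N$ points and every $k\le q$,
$$\sigma_k\le C\,e^{-\kappa\,\tau_k(N)}. \tag{2}$$
2. Under A3), on the uniform grid of $N$ points, for every $K\le q$,
$$\mathbb E\ \frac1K\sum_{k=1}^K\log\frac{C_0}{\sigma_k}\ \le\ C\log(2B)\,\tau_K(N). \tag{3}$$
3. Keep the distribution of $\theta$ in A3), but fix $s=1$. Let the in- and out-degrees be at most $\Delta$. Let the coupling variables be uniform on $[-\rho/\Delta,\rho/\Delta]$ and independent of each other and of $\theta$. Then (3) holds with $\log(2n)$ in place of $\log(2B)$, and with $C$ depending also on $\Delta$.

The constants do not otherwise depend on the graph, on $n$ or $N$, or on the sets $I$, $O$ and $Q$.

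The summands in (3) are nonnegative and nondecreasing in $k$. Hence, for $k\le K\le q$,

$$
\kappa\,\tau_k(N)-C\ \le\ \mathbb E\log\frac{C_0}{\sigma_k}\ \le\ C\log(2B)\,\frac{K}{K-k+1}\,\tau_K(N). \tag{4}
$$

For $k=\lceil(1-\delta)K\rceil$, the fraction is at most $1/\delta$. By Markov's inequality, with probability at least $1-\eta$,

$$
\sigma_{\lceil(1-\delta)K\rceil}\ge\exp\Big(-\frac{C\log(2B)}{\delta\eta}\,\tau_K(N)\Big). \tag{5}
$$

Long paths and bottlenecks thus force sloppiness under every design. Outside a small fraction of the directions, they also account for all of it, up to a constant factor in the exponent.

In the two corollaries, A1)–A3) hold, the uniform grid is used, and constants may depend on $B$.

**Corollary 1.** Let the graph be connected and contain the reverse of each edge. Let $Q=V$, $I\cap O\neq\emptyset$ and $N\ge n$. Then, for $0<\delta<1$ and $k\le(1-\delta)n$,

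$$
\log\frac1{\sigma_k}\ge\frac{\kappa k}{p}-C,\qquad \mathbb E\log\frac1{\sigma_k}\le\frac{Ck}{\delta}.
$$

Indeed, among $K$ routes at least $K/p$ end at one sensor, so $\tau_K\ge K/p$. Routing the $K$ nodes nearest to a node of $I\cap O$ gives $\tau_K\le2K$. Now apply (2), and apply (4) with $K=\min\{n,2k\}$.

With a bounded number of sensors, the expected logarithm of the $k$-th Fisher eigenvalue therefore lies between two decreasing linear functions of $k$, on every such graph. This is a two-sided form of the pattern observed in [2], [3]. Note that $\log(\sigma_1/\sigma_k)$ is the sum of the logarithms of $k-1$ consecutive relative sloppiness metrics. For all sufficiently large $k\le(1-\delta)n$, their expected mean lies between two positive constants independent of $n$.

For a sequence of networks with $q\to\infty$, call the parameters *practically identifiable* if, for all $\delta,\eta\in(0,1)$, there is an exponent $\gamma$ such that

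$$\mathbb P\big(\sigma_{\lceil(1-\delta)q\rceil}\ge q^{-\gamma}\big)\ge1-\eta$$

for all large $q$. In the linearized problem, a polynomial signal-to-noise ratio then resolves all but an arbitrarily small fraction of the directions.

**Corollary 2.** A sequence of networks with common $\rho,R,M,B$ is practically identifiable if and only if

$$\tau_{\lceil(1-\delta)q\rceil}(N)=O(\log q)\quad\text{for every }\delta\in(0,1).$$

Necessity follows from (2), so no other design of $N$ points can remove this condition. Sufficiency follows from (4) with $K=\lceil(1-\delta/2)q\rceil$ and Markov's inequality. In particular, at least a constant multiple of $q/\log q$ sensors is necessary.

**Example 1.** Take an $\ell\times\ell$ grid with $Q=V$, sensors along one side, and $N\ge\ell$. Suppose that this whole side is excited. Counting sensors and routing the nearest rows straight to them gives

$$\lceil k/\ell\rceil\le\tau_k\le2\lceil k/\ell\rceil .$$

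If only one corner of that side is excited, $\tau_k$ has order $\sqrt k$. Any $k$ nodes have a mean distance of at least this order from the corner, and straight routes from a square at the corner attain it. The bulk of the spectrum then decays like a stretched exponential. Even logarithmic spacing is thus not universal when there are many sensors.

**Example 2.** The factor $K/(K-k+1)$ in (4) cannot be dropped. Take excited unknown nodes $v_1,\dots,v_q$ and identical known sensors $o_1,\dots,o_q$. Join $v_i$ to $o_i$ by a private path of two edges. For $i<q$, join $v_i$ to $o_{i+1}$ by one edge. Let all couplings lie in $[\rho/4,\rho/2]$ and let $\Omega=\{0\}$.

Here $\tau_q(1)=2$. The matrix $J(0)$ is lower bidiagonal, with $|J_{ii}|\le1$ and $|J_{i+1,i}/J_{ii}|\ge1/\rho$ for every $s\in(0,1]$. The corner entry of its inverse gives $\mathbf{Sm}^{[a]}\ge\rho^{1-q}$. So the upper bound in (4) has the right order at $k=K=q$. Absolute sloppiness is exponential here, although by (5) almost all directions are typically well determined.

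## V. Unknown Couplings and Several Inputs

Let $Q=V$, and let all in- and out-degrees be at most $\Delta$. Partition $I$ into $m$ sets, each with its own input, and suppose that the whole $p\times m$ frequency response is sampled. Let $\widehat\sigma_k$ be the singular values of its Jacobian with respect to $\theta$ and all the couplings, normalized by $N^{-1/2}$.

**Theorem 3.** Under A1) and A2), for every design of $N$ points and every $k$ not exceeding the number of parameters,

$$
\widehat\sigma_k\le C\exp\Big(-\frac{\kappa}{m}\,\tau_{k'}(mN)\Big),\qquad k'=\Big\lceil\frac k{2\Delta+2}\Big\rceil,
$$

where $C$ depends also on $m$ and $\Delta$. Moreover, $\widehat\sigma_k\ge\sigma_k/\sqrt m$ for $k\le n$. The lower bounds of Theorem 2 therefore carry over under their stated assumptions.

For bounded $m$ and $\Delta$, the routing indices still govern the spectrum, now up to constant factors in the index and in $N$ as well.

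## VI. Concluding Remarks

For single-input small-gain networks with unknown node gains, a maximum flow gives the exact number of frequency points needed for generic local identifiability. Minimum cost flows bound the sloppiness spectrum from both sides, with the lower bound holding for random parameters and couplings.

The results are local and do not cover general LFT parametrizations. The constants in the two exponents do not coincide. It remains open whether the factor $\log(2n)$ at fixed coupling strength can be removed, and what replaces the routing index when the numbers of inputs and sensors both grow.

## Appendix: Proof of Some Technical Results

**Proof of Lemma 1.** For $|s|\le r$, the matrix $sgW$ has induced $1$-, $2$- and $\infty$-norms at most $\sqrt\rho$. The series $T=\sum_{t\ge0}(sgW)^tg$ converges for $|s|<1/\rho$. For $|s|\le r$, it bounds both $\|T\|$ and $\max_v|x_v|$ by $(1-\sqrt\rho)^{-1}$. This proves statements 1 and 3.

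Statement 2 is the classical path expansion [6], [7]. By Jacobi's identity,

$$
\det T_{U,S}=\pm\frac{\det\,(g^{-1}-sW)_{V\setminus S,\,V\setminus U}}{\det\,(g^{-1}-sW)} .
$$

A nonzero term in the permutation expansion of the numerator consists of a linking from $S$ to $U$, some cycles disjoint from it and from each other, and diagonal entries at the remaining nodes. Multiply numerator and denominator by $\det g$. The denominator becomes $1+O(s)$. A term of the numerator becomes, up to sign, the product of $sW_{vu}$ over the edges and of $g_v$ over the nodes of its paths and cycles. Terms of least order contain no cycle, which gives the formula.

A linking is determined by $S$, $U$ and its edge set. This remains true when orientations are forgotten. Indeed, a node of $S\cap U$ must form a trivial path, so each nontrivial path has exactly one end in $S$. Likewise, a path ending at $v$ is determined by its edge set. ◇

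**Proof of Lemma 2.** Let $f(v)$ be the number of routes containing $v$. Form a bipartite multigraph with vertices $v^-$ and $v^+$ for each node $v$, and with the following edges:

- one edge $u^+v^-$ for each use of $u\to v$ by a route;
- $c-f(v)$ copies of $v^+v^-$;
- a pendant edge at $v^-$ for each route starting at $v$;
- a pendant edge at $v^+$ for each route ending at $v$.

Every $v^\pm$ has degree $c$. By König's edge colouring theorem, the edges split into $c$ matchings, each of which then covers every $v^\pm$.

Fix one matching, and start from one of its pendant edges at some $v^-$. The matching edge at $v^+$ is not $v^+v^-$. If it is $v^+u^-$, move to $u$ and repeat. If it is pendant, stop at this node, which lies in $O$. No node is entered twice, so the paths obtained from this matching form a linking. Over all matchings, each origin occurs once and each original use of an edge occurs at most once. ◇

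**Proof of Lemma 3.** If a real random variable $\xi$ has density at most $B\ge1$, then for every complex $\zeta$,

$$
\mathbb E\log^+\frac1{|\xi-\zeta|}\le\int_0^\infty\min\{1,2Be^{-t}\}\,dt=1+\log(2B). \tag{a1}
$$

For statement 1, write $F(\xi)=a\prod(\xi-\zeta)$. The bound involving $a$ follows from (a1). For the other bound it suffices to show that $\mathbb E\log|\xi-\zeta|\ge\log|z-\zeta|-C$ for each root. If $|\zeta|\le2M$, use (a1) and $|z-\zeta|\le3M$. Otherwise $|\xi-\zeta|\ge|z-\zeta|/3$.

For statement 2, write $f=(s/r)^Lh$ with $h(0)\neq0$. By the maximum principle, $u=-\log|h|$ is nonnegative on the disc. Also

$$\log(1/|a|)=L\log r+u(0).$$

Factoring out the zeros $\zeta$ of $h$ in $|s|<r$ gives

$$
u(s)=u_0(s)+\sum_\zeta\mathcal G(s,\zeta),\qquad \mathcal G(s,\zeta)=\log\frac{|r^2-s\bar\zeta|}{r|s-\zeta|}\ge0,
$$

where $u_0$ is nonnegative and harmonic. Harnack's inequality gives $u_0(s)\le Cu_0(0)$ for $|s|\le1$. It also gives $\mathcal G(s,\zeta)\le C\mathcal G(0,\zeta)$ when $|\zeta|\ge(1+r)/2$.

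For the other zeros, $\mathcal G(0,\zeta)\ge\log\frac{2r}{1+r}>0$ and $\mathcal G(s,\zeta)\le\log\frac{2r}{|s-\zeta|}$. By (a1), $\mathbb E\,\mathcal G(s,\zeta)\le C\log(2B)\,\mathcal G(0,\zeta)$. Finally, $\mathbb E\,L\log(r/s)\le C\log(2B)\,L\log r$, again by (a1). Adding these bounds proves the claim. ◇

**Proof of Lemma 4.** A minor is specified by a set $S\subseteq Q$ of $K$ columns and by row sets $O_1,\dots,O_c\subseteq O$, one for each frequency. By (1) and the Laplace expansion, it equals

$$
D(s)=\sum_\chi\pm\prod_{i=1}^c\det T_{O_i,\chi^{-1}(i)}(\omega_i)\ \prod_{v\in S}x_v(\omega_{\chi(v)}), \tag{a2}
$$

where $\chi:S\to\{1,\dots,c\}$ runs over the maps with $|\chi^{-1}(i)|=|O_i|$.

By Lemma 1, the order in $s$ of a nonzero term is the total length of a routing of $S$ made of $c$ linkings. Such a routing has congestion at most $c$. This proves statement 1.

Now let $L<\infty$. By Lemma 2, some routing of $K$ nodes with total length $L$ is a union of $c$ linkings. Take $S$ to be its set of origins and $O_i$ the set of end points of the $i$-th linking. At least one term of (a2) then has order exactly $L$.

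*Step 1: the couplings.* Order the monomials in the coupling variables lexicographically. Let $P_v$ be the shortest path from $I$ to $v$ with the largest monomial. Let $\pi_i(\chi)$ be the shortest linking from $\chi^{-1}(i)$ to $O_i$ with the largest monomial. These are unique by Lemma 1.

For a term of (a2) of order $L$, the leading monomial of its coefficient of $s^L$ is $\prod_vw^{P_v}\prod_iw^{\pi_i(\chi)}$. Let $w^\alpha$ be the largest of these monomials, and let $\mathcal X\ne\emptyset$ be the set of maps $\chi$ attaining it. No larger monomial occurs in $a(\theta,W)$, and the coefficient of $w^\alpha$ is

$$
A_0(\theta)=\sum_{\chi\in\mathcal X}\pm\prod_{v\in S}g^{P_v}(\omega_{\chi(v)})\prod_{i=1}^cg^{\pi_i(\chi)}(\omega_i). \tag{a3}
$$

The next two steps show that this sum does not cancel, and bound it from below.

*Step 2: the resonances.* Regard $A_0$ as a rational function of complex $\theta$. Fix $\chi^*\in\mathcal X$, and list $S$ as $v_1,\dots,v_K$ with $d(v_1)\ge\dots\ge d(v_K)$. Every node of $P_v$ other than $v$ is strictly nearer to $I$ than $v$. Hence

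$$
v_k\notin P_{v_l}\qquad\text{whenever } l>k. \tag{a4}
$$

Put $i_k=\chi^*(v_k)$ and $z_k=\varphi_{v_k}(\omega_{i_k})$. Define recursively

$$
A_k=\frac{\displaystyle\lim_{\theta_{v_k}\to z_k}(z_k-\theta_{v_k})^2A_{k-1}}{\displaystyle\prod_{u\in P_{v_k}\setminus\{v_k\}}g_u(\omega_{i_k})}. \tag{a5}
$$

We claim that $A_k$ is the sum of those terms of (a3) for which $\chi$ agrees with $\chi^*$ on $v_1,\dots,v_k$, modified as follows for each $l\le k$:

- the factor $g^{P_{v_l}}(\omega_{i_l})$ is deleted;
- the factor $g_{v_l}(\omega_{i_l})$ is deleted from $g^{\pi_{i_l}(\chi)}(\omega_{i_l})$;
- any factor $g_{v_l}(\omega_i)$ from a linking with $i\ne i_l$ is replaced by $1/(\varphi_{v_l}(\omega_i)-z_l)$.

This is trivial for $k=0$. Suppose it holds for $k-1$, and write $v=v_k$. By (a4), a term of $A_{k-1}$ depends on $\theta_v$ in only two ways. It has one factor $g_v(\omega_{\chi(v)})$ from $P_v$. For each $i$, it has at most one factor $g_v(\omega_i)$ from $\pi_i(\chi)$, because the paths of a linking are disjoint.

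The poles $\varphi_v(\omega_i)$ of these factors are distinct for distinct $i$, by A1). If $\chi(v)\ne i_k$, the pole of the term at $z_k$ is therefore at most simple, and the term disappears in (a5). If $\chi(v)=i_k$, then $v$ is an origin of $\pi_{i_k}(\chi)$, and the pole is exactly double. The term then survives with the stated modifications. This proves the claim.

Consequently $A_K$ consists of the single term $\chi=\chi^*$. Up to sign, it is a product of at most $L+K$ factors, each of modulus at least $1/(2M)$ for allowed $\theta$. Thus

$$
|A_K|\ge(2M)^{-(L+K)}. \tag{a6}
$$

In particular $A_0\not\equiv0$, which proves statement 2.

If the entries of $b$ on $I$ are nonzero and depend on the frequency, each term of (a3) acquires a nonzero constant factor. Statements 1 and 2 are unaffected, which justifies the remark after Theorem 1.

*Step 3: the cost of one resonance.* Fix $k$, write $v=v_k$, and condition on all parameters except $\theta_v$. By Step 2,

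$$
F(\theta_v)=A_{k-1}\prod_{i=1}^c(\varphi_v(\omega_i)-\theta_v)^2
$$

is a polynomial of degree at most $2c$. By (a5),

$$
F(z_k)=A_k\prod_{i\ne i_k}(\varphi_v(\omega_i)-z_k)^2\prod_{u\in P_v\setminus\{v\}}g_u(\omega_{i_k}).
$$

The separation of the points gives

$$
\prod_{i\ne i_k}|\omega_i-\omega_{i_k}|\ge\frac{(i_k-1)!\,(c-i_k)!}{c^{c-1}}\ge\frac{c!}{2^{c-1}c^{c}}\ge(2e)^{-c}.
$$

By A1), $|F(z_k)|\ge(2eM)^{-2c}(2M)^{-d(v)}|A_k|$. For allowed $\theta_v$, also $|A_{k-1}|\ge(2M)^{-2c}|F(\theta_v)|$. Since $|z_k|\le M$, statement 1 of Lemma 3 yields

$$
\mathbb E\log|A_{k-1}|\ge\mathbb E\log|A_k|-C\,(c+d(v_k)).
$$

Sum over $k$, and use $\sum_kd(v_k)\le L$ and (a6). This gives

$$\mathbb E\log|A_0|\ge-C(L+Kc).$$

Finally, condition on $\theta$. Almost surely, the lexicographically leading term of $a$ is $A_0w^\alpha$, and $w^\alpha$ has total degree $L$. Integrate out the coupling variables in lexicographic order, using the leading coefficient bound of Lemma 3 each time. The successive degrees are the entries of $\alpha$. Therefore $\mathbb E\log|a|\ge\mathbb E\log|A_0|-CL$, which proves statement 3. ◇

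**Proof of Theorem 1.** A nonzero rational function vanishes only on a null set. By statements 1 and 2 of Lemma 4, the rank is therefore at most the largest $K$ with $L_K(N)<\infty$, with equality almost everywhere.

This $K$ is the value of a maximum flow in which each node of $Q$ supplies at most one unit, each node has capacity $N$, and the nodes of $O$ are sinks. A finite cut consists of a node set $X$ and the supplies of the nodes of $Q\setminus Q_X$. The max-flow min-cut theorem gives statement 1.

Since $J_\Omega^HJ_\Omega$ is real, the rank of $J_\Omega$ equals that of the real Jacobian of the samples. If it is $q$, the sampling map is locally injective. If the maximal rank is smaller, the constant rank theorem gives fibres of positive dimension through almost every point. This proves statement 2.

The product $\sigma_1\cdots\sigma_k$ is the norm of the $k$-th compound matrix of $J_\Omega$, whose entries are its $k\times k$ minors. By Lemma 4, it has exact order $s^{L_k(N)}$ for almost all $(\theta,W)$. Taking quotients proves statement 3. ◇

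**Proof of Theorem 2.** *Statement 1.* Let $\Omega'$ be any set of $c$ points in $[-1,1]$, and put $J_{\Omega'}=c^{-1/2}\,\mathbf{col}\{J(\omega)|_{\omega\in\Omega'}\}$. Replace $W$ by $sW$. The $k$-th compound matrix of $J_{\Omega'}$ has norm at most $C_0^k$ for $|s|\le r$. By Lemma 4, it vanishes at $0$ to order at least $L_k(c)$. The Schwarz lemma bounds its norm at $s=1$ by $C_0^kr^{-L_k(c)}$. Hence

$$
\sigma_k(J_{\Omega'})\le C_0\,\rho^{L_k(c)/(2k)}. \tag{a7}
$$

Put $t=\tau_k(N)$. If $t=\infty$, then $\sigma_k=0$. If $t\le2$, then (2) follows from $\sigma_k\le C_0$. Otherwise let $c=\lceil t\rceil-1$, so that $2\le c<t$.

If $c\ge N$, then $t>N$, and the definition of $t$ forces $L_k(N)\ge kt$. Then (a7) with $\Omega'=\Omega$ gives (2).

If $c<N$, the definition forces $L_k(c)\ge kt$. Let $\Omega'$ consist of the Chebyshev points $\cos(i\pi/(c-1))$, $0\le i<c$. A function analytic and bounded by $C_0$ in $\mathcal E_R$ differs on $[-1,1]$ from its polynomial interpolant at these points by at most $4C_0R^{1-c}/(R-1)$. The Lebesgue constant is at most $1+\frac2\pi\log c\le c$. These facts are [19, Theorems 8.2 and 15.2].

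Apply them to $y^HJ(\omega)y'$ for unit vectors $y,y'$. This gives

$$
J_\Omega=(U\otimes I_p)J_{\Omega'}+E,\qquad\|E\|\le\frac{4C_0R^{1-c}}{R-1}.
$$

The entries of $U$ are $\sqrt{c/N}$ times the values on $\Omega$ of the Lagrange basis polynomials, so $\|U\|\le c^{3/2}$. By (a7) and Weyl's inequality,

$$
\sigma_k\le C_0\,t^{3/2}\rho^{t/2}+\frac{4C_0R^{2-t}}{R-1}.
$$

This proves (2), with $\kappa=\min\{\frac14\log\frac1\rho,\ \log R\}$.

*Statement 2.* Assume that $t=\tau_K(N)$ is finite, since otherwise there is nothing to prove. Let $c$ attain the minimum. Then $c\le t$ and $L=L_K(c)\le Kt$.

Put $h=\lfloor N/c\rfloor\ge N/(2c)$. For $l=1,\dots,h$, let $\Omega_l$ consist of the grid points with indices $l,\,l+h,\dots,\,l+(c-1)h$. These sets are disjoint, and each has spacing $2h/N\ge1/c$.

Lemma 4 gives a minor $D_l(s)$ for each $\Omega_l$, with a common column set $S$. By Lemma 1, the function $f_l=D_l/(C_0\sqrt c)^K$ is bounded by $1$ on $|s|\le r$. Apply statement 2 of Lemma 3 conditionally on $(\theta,W)$, and then statement 3 of Lemma 4:

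$$
\mathbb E\log\frac1{|f_l(s)|}\le C\log(2B)\big(K\log(C_0\sqrt c)+L+Kc\big)\le C\log(2B)\,Kt. \tag{a8}
$$

Let $\Gamma$ and $\Gamma_l$ be the Gram matrices of the columns $S$ of $J_\Omega$ and $J_{\Omega_l}$. Then

$$
\Gamma\succeq\frac cN\sum_{l=1}^h\Gamma_l\succeq\frac1{2h}\sum_{l=1}^h\Gamma_l .
$$

The Cauchy–Binet formula gives $\det\Gamma_l\ge C_0^{2K}|f_l|^2$. Interlacing gives $(\sigma_1\cdots\sigma_K)^2\ge\det\Gamma$. By concavity of $\log\det$,

$$
\sum_{k=1}^K\log\frac{C_0}{\sigma_k}\le\frac K2\log2+\frac1h\sum_{l=1}^h\log\frac1{|f_l(s)|}.
$$

Together with (a8), this proves (3).

*Statement 3.* Let $n_e\le\Delta n$ be the number of coupling variables. If $n_e=0$, the strength $s$ plays no role and statement 2 applies. Otherwise put $\epsilon=(1-\rho)/(2n_e)$.

Apply statement 2 to $W'=(1+\epsilon)W$, with $\rho$ replaced by $\rho(3-\rho)/2<1$, with $M$ replaced by $\max\{M,\Delta/(2\rho)\}$, and with $s$ uniform on $[(1+\epsilon)^{-1},1]$. Here $\log(2B)\le C\log(2n)$.

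For each such $s$, the matrix $sW'$ is uniform on a cube containing the support of $W$. The ratio of the two volumes is at most $(1+\epsilon)^{n_e}\le e$. Thus $\mathbb E\,\Phi(W)\le e\,\mathbb E\,\Phi(sW')$ for every nonnegative function $\Phi$. Take $\Phi$ to be the average in (3), integrated over $\theta$, with the larger value of $C_0$ that belongs to the new $\rho$. ◇

**Proof of Theorem 3.** Adding the responses to the $m$ inputs, and keeping only the columns of $\theta$, turns the new Jacobian into $J_\Omega$. Addition has norm $\sqrt m$, so $\sigma_k\le\sqrt m\,\widehat\sigma_k$.

For the upper bound it suffices to treat one variable for each directed edge. The symmetric case follows by composing with a linear map of norm at most $\sqrt2$.

Let $x^{(a)}$ be the vector of node responses to input $a$. The derivative of the corresponding output is

$$T_{O,V}\,(\mathbf{diag}\{\delta\theta_v\}+\delta W)\,x^{(a)}.$$

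Each row of the middle matrix has at most $\Delta+1$ nonzero entries. Evaluated at $sW$, the Jacobian at one frequency therefore has norm at most $\sqrt{m(\Delta+1)}\,C_0$, for $\omega\in\mathcal E_R$ and $|s|\le r$.

The column of an edge $u\to v$ has blocks $T_{O,\{v\}}x_u^{(a)}$, and $x_u^{(a)}$ has order at least $d(v)-1$ in $s$. Assign this column, like that of $\theta_v$, to the node $v$.

Expand a $k\times k$ minor at $c$ points as in (a2), now over $mc$ blocks. A nonzero term of order $\nu$ yields $k$ routes with total length at most $\nu+k$ and congestion at most $mc$. At most $\Delta+1$ of them share an origin. At least half of them have length at most $2(\nu+k)/k$, and these have at least $k'$ distinct origins. Therefore

$$
\frac\nu k\ge\frac{L_{k'}(mc)}{2k'}-1 .
$$

The Schwarz lemma now gives the bound $C\rho^{L_{k'}(mc)/(4k')}$ in place of (a7).

Put $t=\tau_{k'}(mN)$. If $t=\infty$, all these minors vanish for $c=N$. If $t\le2m$, the norm bound suffices. Otherwise take $c=\lceil t/m\rceil-1\ge2$, so that $mc<t$. If $c\ge N$, then $L_{k'}(mN)\ge k't$, and the new bound applies directly. If $c<N$, then $L_{k'}(mc)\ge k't$, and interpolation at $c$ Chebyshev points gives

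$$\widehat\sigma_k\le Ct^{3/2}\rho^{t/4}+CR^{-t/m}.$$

This proves the theorem. ◇
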